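\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\iproof}{\noindent\textit{Proof}: }
\newcommand{\qed}{\hfill$\Box$}
\newtheorem{df}{Definition}
\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Measurement Matrices That Are Exactly Gaussian on Any $r$ Plaintexts, at Optimal Cost for $r\ge\log^4 M$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compressed sensing (CS) based cryptosystem with a secret $M\times N$ Gaussian matrix reveals only the energy of one plaintext, and only the Gram matrix of several. However, each encryption takes $MN$ operations, and the known fast substitutes reproduce this secrecy at best approximately. We show that, for $1\le r\le M\le N$ and $M\ge2$, there is a random matrix whose action on any $r$ vectors has exactly the Gaussian law and which is applied in $O(N(r+r^{3/4}\log M))$ operations. For $r\ge\log^4M$ this is $O(Nr)$, the cost of a matrix with only $r$ rows, and it is optimal among all linear algorithms. The construction rests on random products of $2\times2$ unitary gates that send every $r$-frame in $\C^n$, with $n$ a power of two, to an exactly uniform frame. The least number of gates is $\Theta(nr)$ for $r\ge\log^4n$ and $\Theta(n\log n)$ for bounded $r$. In particular, plaintexts of constant energy can be encrypted with perfect secrecy in $O(N\log M)$ operations, with the Gaussian number of measurements. The results assume exact real arithmetic. The key distribution is proved to exist, with no bound on the time needed to sample it.
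\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} compressed sensing (CS)~\cite{CRT,Donoho}, a signal $x\in\R^N$ with at most $K$ nonzero coefficients in an orthonormal basis is acquired as $y=\Phi x\in\R^M$, possibly with noise. Stable recovery follows from the \emph{restricted isometry property (RIP)}, which a Gaussian matrix has with $M=O(K\log(eN/K))$ rows~\cite{BDDW}. When $\Phi$ is secret, the same measurement serves as an encryption, with plaintext $x$ and ciphertext $y$.

Such a cipher cannot hide everything about $x$, as Rachlin and Baron observed~\cite{RB}. Bianchi \emph{et al.}~\cite{BBM} proved that a fresh Gaussian matrix leaks the energy $\|x\|^2$ and nothing else. This \emph{Gaussian one-time sensing (G-OTS)} cryptosystem is the benchmark of the field, but its encryption costs $MN$ operations. Bernoulli matrices, studied in~\cite{Camb,Yu}, are equally dense and attain the benchmark only asymptotically. Cho and Yu~\cite{CY} lowered the cost with the \emph{sparse one-time sensing (S-OTS)} cryptosystem, whose indistinguishability analysis relies on a Gaussian approximation. They left attacks that combine several plaintext-ciphertext pairs open. Their work raises a basic question: how cheap can a linear encryption be if it must have exactly the secrecy of a Gaussian matrix, for one plaintext or for $r$ plaintexts under the same key?

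Approximate answers exist in other fields. Kapralov \emph{et al.}~\cite{KPW} imitate the product of a Gaussian matrix with $r$ vectors up to a small constant total variation distance, in total time $O(Nr)+\widetilde O(M^{1.5}r^3)$. Pillai and Smith showed that Kac's random walk mixes in $O(n\log n)$ plane rotations on the sphere~\cite{PS1} and in $O(n^2\log n)$ on the rotation group~\cite{PS2}. Lu \emph{et al.}~\cite{Lu} built approximate state scramblers from a parallel version of the walk. Chen \emph{et al.}~\cite{Chen} proved that this version contracts the Wasserstein distance on $r$-frames by a factor $n$ after $O(n(r+\log n)\log n)$ rotations. Fast Johnson--Lindenstrauss transforms~\cite{AC} imitate only the preservation of norms. Even for that task, the guarantees at the cost of a fast Fourier transform either require the sparsity to be at most about $\sqrt N$~\cite{JPSSS} or lose logarithmic factors in $M$~\cite{RV,SX}. Over finite fields, exact pairwise independence is available with constant computational overhead~\cite{IKOS}.

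This paper gives an exact construction over the reals. Its cost is $O(N(r+r^{3/4}\log M))$, while $Nr$ operations are necessary. Thus, once $r\ge\log^4M$, exact Gaussian behavior costs a constant number of operations per degree of freedom. For $r=1$, we obtain the secrecy of G-OTS in $O(N\log M)$ operations.

The main step is a bound on Fourier coefficients over the unitary group. We build a short random product of gates whose mean, in every irreducible representation that $2r$ vectors can detect, has norm at most a negative power of the dimension. A bounded reweighting then removes the remaining error. To keep the overhead constant, we apply many small random gates between two expensive changes of basis, and prove that each gate contracts by a constant factor.

Reweighting an almost independent distribution is an idea of Alon \emph{et al.}~\cite{AGM}. Du \emph{et al.}~\cite{DCM} used it to correct finitely many moments on the unitary group, whereas we must correct infinitely many. Random permutations with random phases are a known tool for unitary designs~\cite{MPSY}, and our small gates are a variant of Kac's walk.

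Three limitations should be kept in mind. We work with exact real numbers and truly random keys. The construction contains matrices chosen by the probabilistic method, has large constants, and comes with no bound on the time to sample a key. Finally, the optimal order is not determined for $1\ll r\ll\log^4M$.

Section II states the main results and the lower bounds, and Section III draws the consequences for security. Section IV reduces the construction to a Fourier bound, which Section V establishes. Section VI concludes, and the Appendix contains the longer proofs.

\section{System Model}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For $S\subseteq[n]=\{1,\dots,n\}$, $\one_S$ is the coordinate projection. For a self-adjoint operator $A$, $\one[A\ge t]$ is a spectral projection. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Logarithms are natural, and $n\ge2$ is always a power of two. The matrix $G\in\R^{M\times N}$ has independent centered Gaussian entries of variance $1/M$. A \emph{$k$-frame} is a matrix $X\in\C^{n\times k}$ with $X^*X=I$.

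A \emph{gate} is an element of $U(n)$ that agrees with the identity outside a $2\times2$ principal submatrix. A random unitary has \emph{size} $T$ if it is always a product of at most $T$ gates. Permutations and diagonal unitaries have size $n$, the normalized Walsh--Hadamard matrix $H$ has size $O(n\log n)$, and every unitary has size $n^2$. A \emph{linear algorithm} is a straight-line program of additions and multiplications by real constants.

\subsection{Exactly Gaussian Encryption}

\begin{df}
A random $g\in U(n)$ is an \emph{$r$-scrambler} if, for every $X\in\C^{n\times r}$, the matrix $gX$ has the same law as $uX$ with $u$ Haar distributed.
\end{df}

\begin{thr}\label{th:main}
For $1\le r\le n$, there is an $r$-scrambler of size $Cn(r+r^{3/4}\log n)$.
\end{thr}

\iproof See Section V.C.

\begin{thr}\label{th:gauss}
Let $1\le r\le M\le N$ and $M\ge2$. There is a random $\Phi\in\R^{M\times N}$ such that
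\begin{equation}\label{eq:gauss}
\Phi X\ \text{ and }\ GX\ \text{ have the same law for every }X\in\R^{N\times r},
\end{equation}
and every realization of $\Phi$ is applied by a linear algorithm with at most $CN(r+r^{3/4}\log M)$ operations.
\end{thr}

\iproof
Let $n$ be the least power of two with $n\ge M$. Let the diagonal matrix $\Sigma$ hold the singular values of an $n\times n$ standard complex Gaussian matrix, and let $g_1,g_2$ be $r$-scramblers, all three independent. The law of $g_1\Sigma g_2X$ is unchanged if we replace first $g_1$ and then $g_2$ by independent Haar matrices. After this replacement, $g_1\Sigma g_2$ is a standard complex Gaussian matrix. Hence the first $M$ rows of $\sqrt{2/M}\,\re(g_1\Sigma g_2)$ satisfy~\eqref{eq:gauss} for inputs of length $n$. Now pad the plaintext with zeros, cut it into $\lceil N/n\rceil$ segments, apply independent copies to the segments, and add the results.
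\qed

The cryptosystem takes the program for $\Phi$ as its secret key and uses it for at most $r$ encryptions.

\subsection{Recovery Guarantee for CS Decryption}

\begin{cor}
Let $\Psi$ be an orthonormal basis, $1\le K\le N$, and $0<\varepsilon<1/2$. If $M\ge C\varepsilon^{-2}K\log(eN/K)$, then with probability at least $1-2e^{-c\varepsilon^2M}$ the matrix $\Phi\Psi^T$ has the RIP of order $K$ with constant $\varepsilon$.
\end{cor}

\iproof
For a fixed unit vector $x$, $M\|\Phi x\|^2$ is chi-squared with $M$ degrees of freedom. As in~\cite{BDDW}, take a union bound over $1/4$-nets of the unit spheres of the $\binom NK$ relevant subspaces.
\qed

\subsection{Optimality of the Cost}

\begin{thr}\label{th:lower}
(a) If $r\le M$ and $\Phi$ satisfies~\eqref{eq:gauss}, then almost surely every linear algorithm for $\Phi$ has at least $Nr$ multiplications.
(b) Every $r$-scrambler, $r\le n$, has size at least $\max\{nr/4,\ \frac n2\log_2\frac{n+1}2\}$.
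\end{thr}

\iproof
(a) A linear functional of the first $r$ rows of $\Phi$ is a function of $\Phi X$ for some $X\in\R^{N\times r}$. By the Cram\'er--Wold theorem, these $Nr$ entries are independent Gaussians. Programs with fewer than $Nr$ multiplications produce a countable union of polynomial images of spaces of smaller dimension, which is a null set.

(b) The $r$-frames form a manifold of dimension $2nr-r^2\ge nr$, and a gate has four parameters. This gives the first bound. Ailon~\cite{Ailon} showed that a gate increases $-\sum_{i,j}|g_{ij}|^2\log_2|g_{ij}|^2$ by at most $2$. Each column of a scrambler satisfies $\E\sum_i|g_{ij}|^4=2/(n+1)$. By Jensen's inequality, it contributes at least $\log_2\frac{n+1}2$ on average.
\qed

\begin{table}[t]
\centering
\caption{Cost of Exact Behavior on $r$ Vectors}
\label{tb:cost}
\begin{tabular}{llll}
\toprule
Model & Upper bound & Lower bound & Orders match for\\
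\midrule
Linear algorithms, $M\times N$ & $O(N(r+r^{3/4}\log M))$ & $Nr$ & $r\ge\log^4M$\\
Unitary gates, $n\times n$ & $O(n(r+r^{3/4}\log n))$ & $\Omega(n(r+\log n))$ & $r\ge\log^4n$ or $r=O(1)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tb:cost} collects the bounds. The logarithmic lower bound is specific to unitary gates.

\section{Security Analysis}

We consider ciphertext only attacks (COA) and chosen plaintext attacks (CPA), with no limit on the adversary's computing power.

\begin{cor}
Let $\Phi$ be the secret matrix of Theorem~\ref{th:gauss}.
(a) The joint law of the ciphertexts of $r$ fixed plaintexts depends only on their Gram matrix. In particular, a COA that sees a single ciphertext distinguishes two equally likely plaintexts of equal energy with probability exactly $1/2$.
(b) Suppose that the ciphertexts carry independent Gaussian noise of positive variance. Then an adaptive CPA that sees at most $r$ ciphertexts in total has exactly the same view as against the Gaussian matrix $G$.
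\end{cor}

\iproof
The rows of $GX$ are independent with covariance $X^TX/M$, which gives (a). For (b), fix the adversary's random coins and let $\varphi$ be the density of the noise. The density of the answers at $(y_1,\dots,y_r)$ is $\E\prod_i\varphi(y_i-\Phi x_i)$, where $x_i$ is determined by $y_1,\dots,y_{i-1}$. By~\eqref{eq:gauss}, we may replace $\Phi$ by $G$.
\qed

\begin{rem}
Our matrix is dense, although it is built from sparse factors. A single sparse matrix would not do. If the first row of $\Phi$ always has between $1$ and $q$ nonzero entries, then $(\Phi e_j)_1=0$ with probability at least $1-q/N$ for some $j$. For almost every unit vector $x$, on the other hand, $(\Phi x)_1\ne0$ almost surely.
\end{rem}

\section{From Fourier Decay to Exact Scramblers}

\subsection{Representations of the Unitary Group}

We use standard facts from~\cite{GW}. The irreducible representations $(\pi_\lambda,V_\lambda)$ of $U(n)$ are indexed by \emph{signatures}, which are nonincreasing vectors $\lambda\in\mathbb Z^n$. Put $d_\lambda=\dim V_\lambda$ and, for a random unitary $g$,
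\[
\widehat g(\lambda)=\E\,\pi_\lambda(g).
\]
These operators are contractions, and they multiply under independent products. Thus a bound on one factor holds for the whole product.

The \emph{width} of $\lambda$ is the larger of its numbers of positive and negative entries. Only signatures of width at most $n/4$ are considered below. By the branching rule, $\lambda$ has width at most $m$ exactly when $V_\lambda$ has a nonzero $U(n-m)$-fixed vector. The matrix coefficients of such representations therefore span the same space as the polynomials in $gX$ and $\overline{gX}$, where $X$ ranges over $\C^{n\times m}$. In particular, width is subadditive under tensor products.

If $\sum_i\lambda_i\ne0$, a uniform scalar phase makes $\widehat g(\lambda)$ vanish. We include such a phase in our constructions. If $\sum_i\lambda_i=0$, the \emph{degree} of $\lambda$ is $p=\frac12\sum_i|\lambda_i|$. In this case $V_\lambda$ is realized in
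\[
\cT_p=(\C^n)^{\otimes p}\otimes(\overline{\C^n})^{\otimes p}
\]
by \emph{traceless} tensors, which vanish when any unbarred position is contracted with any barred position.

We have
\begin{equation}\label{eq:dim}
\prod_i\Big(1+\frac{|\lambda_i|}n\Big)^{n/2}\le d_\lambda\le\prod_i\binom{n+|\lambda_i|}n,
\qquad d_\lambda\le\Big(e+\frac{enm}p\Big)^{2p},
\end{equation}
the last bound being for degree $p\ge1$ and width at most $m$. The lower bound is Weyl's formula restricted to pairs that involve one of the at least $n/2$ zero entries. The upper bounds come from embedding $V_\lambda$ in a product of symmetric powers, and in $\mathrm{Sym}^p(\C^{nm})\otimes\overline{\mathrm{Sym}^p(\C^{nm})}$. A signature is determined by the multiset of its nonzero entries, and $(1+\ell/n)^n\ge1+\ell$. Hence
\begin{equation}\label{eq:zeta}
\sum_{\lambda\ne0}d_\lambda^{-8}\le\prod_{\ell\ge1}\big(1-(1+\ell)^{-4}\big)^{-2}-1\le\frac15 .
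\end{equation}

\begin{df}
A random unitary $g$ is \emph{mixing} on a set $\cS$ of signatures if $\|\widehat g(\lambda)\|\le d_\lambda^{-11}$ for all nonzero $\lambda\in\cS$.
\end{df}

Let $F$ be a finite combination of matrix coefficients from $\cS$, and let $g$ be mixing on $\cS$. Each Fourier coefficient of $F$ has operator norm at most $\|F\|_{L^1}$. Fourier inversion then gives, with integrals taken against Haar measure,
\begin{equation}\label{eq:inv}
\Big|\E F(g)-\int F\Big|\le\|F\|_{L^1}\sum_{0\ne\lambda\in\cS}d_\lambda^{-9},
\qquad\text{so that}\quad\E F(g)\le2\int F\ \text{ if }F\ge0 .
\end{equation}

\subsection{Reweighting}

\begin{thr}\label{th:exact}
Let $r\le n/8$, and let $g$ be mixing on all signatures of width at most $2r$. There is a continuous function $\rho:U(n)\to[3/4,5/4]$ such that the law of $g$, reweighted by $\rho$, is the law of an $r$-scrambler.
\end{thr}

\iproof
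Let $\mathcal W_\lambda\subset L^2(U(n))$ be the space of matrix coefficients of $\pi_\lambda$. Consider the Banach space of sums $f=\sum_\lambda f_\lambda$ over signatures of width at most $r$, with $f_\lambda\in\mathcal W_\lambda$ and norm
\[
\|f\|_*=\sum_\lambda d_\lambda\|f_\lambda\|_{L^2}\ \ge\ \sup|f|.
\]
Define $\Delta$ through its blocks $\Delta_{\lambda'\lambda}:\mathcal W_\lambda\to\mathcal W_{\lambda'}$, where $\langle\Delta_{\lambda'\lambda}f,f'\rangle=\E(f\overline{f'})(g)-\int f\overline{f'}$.

A signature $\nu$ can occur in $f\overline{f'}$ only if $\pi_{\lambda'}\subseteq\pi_\lambda\otimes\overline{\pi_\nu}$, and its width is at most $2r$. For fixed $\lambda$ and $\nu$, the dimensions of these $\lambda'$ add up to at most $d_\lambda d_\nu$. By~\eqref{eq:inv}, Cauchy--Schwarz and~\eqref{eq:zeta},
\[
\sum_{\lambda'}d_{\lambda'}\|\Delta_{\lambda'\lambda}\|\le\sum_{\nu\ne0}d_\nu^{-9}\,d_\lambda d_\nu\le d_\lambda/5 .
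\]
So $\Delta$ has norm at most $1/5$, and $\rho=(I+\Delta)^{-1}1$ satisfies $\|\rho-1\|_*\le1/4$. It is real because $\Delta$ commutes with complex conjugation. The equation $\rho+\Delta\rho=1$ says that $\E\,\rho(g)f(g)=\int f$ for every matrix coefficient $f$ of width at most $r$. Thus the reweighted law is a probability measure under which all moments of $gX$ take their Haar values. Since $gX$ is bounded, the moments determine its law.
\qed

\subsection{Spreading Matrices}

The construction needs a few fixed unitaries that do not map sparse vectors to sparse vectors. Put $\kappa_s(U)=\max_{|S|,|S'|\le s}\|\one_SU\one_{S'}\|$.

\begin{lem}\label{lem:spread}
Let $n$ be large, and let $B$ be the power of two in $[\log^{16}n,2\log^{16}n)$. Suppose that there is a $1$-scrambler in $U(B)$ of size $B\Lambda_0$, and put $\Lambda=\Lambda_0+\log n$.

(a) There are $U_1,U_2\in U(n)$ of size $Cn\Lambda$ with $\min_i\kappa_s(U_i)\le C(s/n)^{3/8}$ for all $1\le s\le n$.

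(b) For every $L$ there is $\sigma>0$ such that, for $n\ge n_0(L)$, some $W_1,\dots,W_L\in U(n)$ of size $Cn\Lambda$ satisfy $\|\sum_lW_l^*\one_{S_l}W_l\|\le2$ whenever all $|S_l|\le\sigma n$.
\end{lem}

\iproof See Appendix A.

We keep $\Lambda$ as a parameter and write $T(m)=n(m+m^{3/4}\Lambda)$. Section V.C shows that one can take $\Lambda=O(\log n)$.

\section{Construction of Mixing Unitaries}

\subsection{Stage 1: Signatures With Small Entries}

For $\Gamma\ge1$, let $\cS(m,\Gamma)$ be the set of signatures of width at most $m$ with $\max_i|\lambda_i|\le\Gamma n$. In this subsection $n$ is large in terms of $\Gamma$.

\begin{lem}\label{lem:low}
There are an absolute $\delta\in(0,1/4)$ and a random unitary of size $Cn\Lambda$ such that $\|\widehat g(\lambda)\|\le(p/n)^{p/8}$ for every $\lambda$ of degree $1\le p\le\delta n$.
\end{lem}

\iproof See Appendix B.

\begin{lem}\label{lem:batch}
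For every integer $\tau\ge1$, there is a random unitary of size $C_\Gamma n(\tau+\Lambda)$ such that $\|\widehat g(\lambda)\|\le e^{-c_\Gamma n\tau}$ for every $\lambda\in\cS(n/4,\Gamma)$ of degree $p\ge\delta n\tau^4$.
\end{lem}

\iproof See Appendix C.

Lemma~\ref{lem:batch} is the source of the constant overhead. For $\tau\ge\Lambda$, it gains a constant factor per gate.

\begin{thr}\label{th:short}
For $m\le n/4$, there is a random unitary of size $C_\Gamma T(m)$ that is mixing on $\cS(m,\Gamma)$.
\end{thr}

\iproof
By~\eqref{eq:dim}, a product of $C\log(2m)$ independent copies from Lemma~\ref{lem:low} handles all degrees $p\le\delta n$. Any other degree is at most $\Gamma nm$, and satisfies $\delta n\tau^4\le p<16\delta n\tau^4$ for a power of two $\tau\le(\Gamma m/\delta)^{1/4}$. Then $\log d_\lambda\le Cn\tau^4\log(e+m/\tau^4)$, so that $C_\Gamma\tau^3\log(e+m/\tau^4)$ copies from Lemma~\ref{lem:batch} suffice. Multiply all these factors together. Those from Lemma~\ref{lem:batch} have total size at most
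\[
C_\Gamma n\sum_\tau(\tau^4+\tau^3\Lambda)\log(e+m/\tau^4)\le C_\Gamma T(m).
\]
\qed

\subsection{Stage 2: Signatures With Large Entries}

Stage 1 also supplies good changes of basis for frames. Split $[n]$ into $b=n/B$ blocks of $B$ coordinates, where $B$ is now a new parameter. A $k$-frame $Z$ is \emph{balanced} if its $B\times k$ blocks satisfy $Z_i^*Z_i=I/b$. Let $\operatorname{dist}(Y)$ be the Frobenius distance from $Y$ to the balanced frames.

\begin{lem}\label{lem:frame}
There are absolute constants $\zeta>0$, $L$ and $C_0\ge4$, the last a power of two, with the following property for large $n$. Let $k$ be a power of two with $B=C_0k\le n$, and put
\[
\mathcal B=\{R\in U(B)^b:\ \|R-I\|_F^2<\zeta^4n\}.
\]
There are $W_1,\dots,W_L\in U(n)$ of size $CT(k)$ such that, for every $k$-frame $X$ and all $R_1,\dots,R_L\in\mathcal B$, at least one of the frames $Y_l=W_lR_{l-1}W_{l-1}\cdots R_1W_1X$ has $\operatorname{dist}(Y_l)\le\sqrt k/100$.
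\end{lem}

\iproof See Appendix D.

\begin{thr}\label{th:all}
For large $n$ and $m\le cn$, there is a random unitary of size $CT(m)$ that is mixing on all signatures of width at most $m$.
\end{thr}

\iproof
Let $\Gamma$ be a large absolute constant, to be fixed below. Let $g_0$ be mixing on $\cS(2m,2\Gamma)$. For each power of two $k\le800m$, let $g_k=R_LW_L\cdots R_1W_1$, with the $W_l$ of Lemma~\ref{lem:frame}. Here the $R_l$ are independent, and their density $\phi$ on $U(B)^b$ vanishes outside $\mathcal B$ and is proportional on $\mathcal B$ to
\[
\exp(-nk/\psi(R)),\qquad\psi(R)=1-\frac{\|R-I\|_F^2}{\zeta^4n}.
\]
Each $R_l$ has size $nB$, so the product of $g_0$ and all the $g_k$ has size $CT(m)$. It is enough to show that, for every $\lambda\ne0$ of width at most $m$, one factor has a Fourier coefficient of norm at most $d^{-1/10}$, where $d=d_\lambda\ge n$. We then take $110$ independent copies.

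Let $\lambda'$ be $\lambda$ with its entries clipped to $[-\Gamma n,\Gamma n]$, taking $\Gamma$ to be an integer, and let $\lambda''=\lambda-\lambda'$. Both are signatures, and $V_\lambda\subseteq V_{\lambda'}\otimes V_{\lambda''}$.

\emph{Case 1: $d_{\lambda''}\le d^{1/5}$.} Then $d_{\lambda'}\ge d^{4/5}$. All constituents of $\pi_{\lambda'}\otimes\overline{\pi_{\lambda'}}$ lie in $\cS(2m,2\Gamma)$. So~\eqref{eq:inv} gives $\E|\langle\pi_{\lambda'}(g_0)f,f'\rangle|^2\le2/d_{\lambda'}$ for unit vectors $f,f'$. Expanding in an orthonormal basis of $V_{\lambda''}$, we get
\[
\|\widehat g_0(\lambda)\|\le d_{\lambda''}\sqrt{2/d_{\lambda'}}\le\sqrt2\,d^{-1/5}\le d^{-1/10}.
\]

\emph{Case 2: $d_{\lambda''}>d^{1/5}$.} We first select the scale $k$. Let $\ell_1\ge\ell_2\ge\cdots$ be the numbers $|\lambda_i|$ in order, so that $\ell_1>\Gamma n$. Let $j$ maximize $i\sqrt{\ell_i/n}$ among the indices with $\ell_i\ge n$, and let $\mu$ be the maximum. If $\ell_i>\Gamma n$, then $i\le\mu/\sqrt\Gamma$ and $\ell_i/n\le\mu^2/i^2$. The upper bound in~\eqref{eq:dim} gives
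\begin{equation}\label{eq:mu}
\log d\le5n\sum_{i\le\mu/\sqrt\Gamma}\log\frac{2e\mu^2}{i^2}\le\varepsilon_\Gamma\,n\mu,
\qquad\varepsilon_\Gamma=\frac{5\log(2e^3\Gamma)}{\sqrt\Gamma}.
\end{equation}
The lower bound in~\eqref{eq:dim} gives $nj\le3\log d$ and $\sum_{\ell_i<n}\ell_i\le3\log d$. Also $n\mu\le j\ell_j$. Let $k$ be the power of two in $[200j,400j)$. For large $\Gamma$,
\begin{equation}\label{eq:tail}
\sum_{i>k}\ell_i\le\frac{j^2\ell_j}k+3\log d\le\frac{j\ell_j}{100}.
\end{equation}
Passing to the conjugate representation if necessary, assume that at least half of the $j$ entries of largest modulus are positive.

For $u\in U(n)$, let $v_u$ be the image under $\pi_\lambda(u)$ of a unit highest weight vector. Let $Y_u$ consist of the $k$ columns of $u$ that correspond to $\ell_1,\dots,\ell_k$. With $A=\E\,\pi_\lambda(R_1)$, we claim that
\begin{equation}\label{eq:claim}
\operatorname{dist}(Y_u)\le\sqrt k/100\quad\Longrightarrow\quad\|Av_u\|\le d^{-2}.
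\end{equation}

To prove it, we find a block-diagonal direction in which $v_u$ oscillates rapidly. Split $Y_u$ into the $k_-$ columns $Y_-$ with $\lambda_i<0$ and the remaining columns $Y_+$. Split a nearest balanced frame $Z$ in the same way. Let $Q$ be the block-diagonal projection whose kernel in each block is spanned by the corresponding block of $Y_-$. Then $QY_-=0$. Since $I-Q$ has rank at most $k_-$ in each block, $\|(I-Q)Z\|_F^2\le k_-$. It follows that
\[
\|(I-Q)Z_+\|_F^2\le\|QZ_-\|_F^2\le10^{-4}k,\qquad\|(I-Q)Y_+\|_F^2\le4\cdot10^{-4}k\le j/4 .
\]
Put $a_\pm=\sum_{\pm\lambda_i>0}|\lambda_i|\,\|Qu_i\|^2$, where $u_i$ is the $i$-th column of $u$. The last bound gives $a_+\ge j\ell_j/4$, and~\eqref{eq:tail} gives $a_-\le j\ell_j/100$.

Define $\omega$ by $\pi_\lambda(e^{itQ})=e^{it\omega}$. The vector $v_u$ is the tensor product, over $t\ge1$, of the wedge of the $u_i$ with $\lambda_i\ge t$ and the conjugate wedge of those with $\lambda_i\le-t$. So $\langle v_u,e^{-\omega}v_u\rangle$ is a product of determinants of compressions of $e^{-Q}$ and $e^Q$. Using $\det P\le e^{\tr(P-I)}$ for positive $P$, we obtain
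\[
\langle v_u,e^{-\omega}v_u\rangle\le e^{-(1-1/e)a_++(e-1)a_-}\le e^{-j\ell_j/8}.
\]
Hence $\|\one[\omega<j\ell_j/16]v_u\|\le e^{-j\ell_j/32}$.

Next we use the smoothness of $\phi$. Its normalizing integral is at least $e^{-Cnk}$, because the set $\|R-I\|\le\zeta^2/2$ has Haar measure at least $(c\zeta^2)^{2nB}$ by a covering bound. The function $t\mapsto\psi(Re^{-itQ})$ is a trigonometric polynomial of degree one with bounded coefficients. Cauchy's estimate on the disc $|t|\le c\psi(R)$ therefore gives, for every integer $q\ge1$,
\[
\Big|\frac{d^q}{dt^q}\phi(Re^{-itQ})\Big|_{t=0}\le e^{Cnk}\,q!\,\Big(\frac C{\psi(R)}\Big)^qe^{-nk/(2\psi(R))}\le e^{Cnk}\Big(\frac{Cq^2}{nk}\Big)^q .
\]
Since $Ae^{it\omega}=\int\phi(Re^{-itQ})\pi_\lambda(R)\,dR$, the last expression also bounds $\|A\omega^q\|$. We have $nk\cdot j\ell_j\ge(n\mu)^2$, so the choice $q=\lfloor cn\mu\rfloor$ yields $\|A\,\one[\omega\ge j\ell_j/16]\|\le e^{Cnk-cn\mu}$. Altogether,
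\[
\|Av_u\|\le e^{-n\mu/32}+d^{\,C}e^{-cn\mu},
\]
with constants that do not depend on $\Gamma$. By~\eqref{eq:mu}, a large $\Gamma$ gives~\eqref{eq:claim}.

Finally, fix any $u$ and apply Lemma~\ref{lem:frame} with $X=Y_u$. Split the expectation $\widehat g_k(\lambda)v_u$ according to the first $l$ with $\operatorname{dist}(Y_l)\le\sqrt k/100$. This event depends only on $R_1,\dots,R_{l-1}$. We may thus average over $R_l$ and use~\eqref{eq:claim}, which gives $\|\widehat g_k(\lambda)v_u\|\le d^{-2}$. By Schur's lemma, $\int v_uv_u^*\,du=I/d$. Hence $\|\widehat g_k(\lambda)\|_F\le d^{-3/2}$.
\qed

\subsection{Proof of Theorem~\ref{th:main}}

If $n$ is bounded or $r\ge cn$, a Haar matrix has the required size. Otherwise, Theorem~\ref{th:all} with $m=2r$ and Theorem~\ref{th:exact} give an $r$-scrambler of size $Cn(r+r^{3/4}\Lambda)$, since reweighting does not increase the size.

We use this twice. First take Haar matrices in Lemma~\ref{lem:spread}, so that $\Lambda_0=B$. This produces $1$-scramblers of size $Cn\log^{16}n$ for every power of two $n$. Then use these scramblers in Lemma~\ref{lem:spread}. Now $\Lambda_0\le C\log^{16}B=O(\log n)$, and so $\Lambda=O(\log n)$.
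\qed

\section{Conclusion}

The secrecy of a Gaussian measurement matrix on $r$ plaintexts can be reproduced with zero error at a cost far below $MN$. For $r\ge\log^4M$ the least cost is $\Theta(Nr)$, and for a single plaintext $O(N\log M)$ operations suffice. Two questions remain. One is whether $O(n(r+\log n))$ gates suffice for every $r$; our bounds differ by a factor of at most $O(\log^{3/4}n)$. The other is to find an explicit construction with practical constants and fast key generation.

\appendix

\subsection{Proof of Lemma~\ref{lem:spread}}

Let $U_1=HD_0H$, where $D_0$ is a diagonal matrix of independent signs $\epsilon_i$. We use a lemma of Rudelson and Vershynin~\cite{RV}, \cite[Lemma 12.36]{FR}. If $z_1,\dots,z_n\in\C^n$ have entries of modulus at most one, then
\[
\E\max_{|S|\le s}\Big\|\sum_i\epsilon_i\one_Sz_iz_i^*\one_S\Big\|\le C\sqrt s\,\log^2n\ \max_{|S|\le s}\Big\|\sum_i\one_Sz_iz_i^*\one_S\Big\|^{1/2}.
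\]
For the columns of $\sqrt nH$, this gives $\E\kappa_s(U_1)\le C\sqrt{s/n}\,\log^2n$.

Let $U_2=HDH$, where $D$ is block diagonal with $b=n/B$ independent $1$-scramblers $D_i\in U(B)$. We will show that
\begin{equation}\label{eq:U2}
\E\kappa_s(U_2)\le C\sqrt{(s/n)\log(en/s)}+CB^{-1/2}\log^{3/2}n .
\end{equation}
The lemma follows from these two bounds. Indeed, the sum of $(n/s)^{3/8}\E\kappa_s(U_1)$ over powers of two $s\le n/B$ is bounded, and so is the sum of $(n/s)^{3/8}\E\kappa_s(U_2)$ over powers of two $s\ge n/B$. Suitable realizations then satisfy (a). For (b), let the $W_l$ be independent copies of $U_2$. For $l\ne l'$, the matrix $W_lW_{l'}^*$ has the same form as $U_2$. By~\eqref{eq:U2}, some realization has $\kappa_{\sigma n}(W_lW_{l'}^*)\le1/L$ for all $l\ne l'$. The block Gram matrix $(\one_{S_l}W_lW_{l'}^*\one_{S_{l'}})$ then has norm at most $2$, which is (b).

\emph{Gaussian comparison.} We argue in the manner of Gordon~\cite{Gordon}. For $s$-sparse unit vectors $x,y$, let $a_i$ and $a_i'$ be the blocks of $Hx$ and $Hy$. Then $\kappa_s(U_2)$ is the supremum of the centered process $\re\sum_i\tr(D_ia_ia_i'^*)$. If $P$ has rank at most two, its singular value decomposition shows that $\tr(D_iP)$ has subgaussian norm at most $C\|P\|_F/\sqrt B$. Moreover, for unit vectors $u,v,\tilde u,\tilde v$ and $t\ge\tilde t\ge0$,
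\[
\|tuv^*-\tilde t\tilde u\tilde v^*\|_F\le\|tu-\tilde t\tilde u\|+\tilde t\|v-\tilde v\|\le\|tu-\tilde t\tilde u\|+\|tv-\tilde t\tilde v\| .
\]
So the subgaussian norms of the increments are at most a constant times the $L^2$ norms of the increments of
\[
B^{-1/2}\re\sum_i\big(\|a_i'\|\langle\gamma_i,a_i\rangle+\|a_i\|\langle\gamma_i',a_i'\rangle\big),
\]
where $\gamma_i,\gamma_i'$ are independent standard complex Gaussian vectors supported on block $i$. Under this condition, Talagrand's comparison theorem~\cite[Corollary 8.6.2]{Vershynin} bounds the first expected supremum by a constant times the second. Thus
\[
\E\kappa_s(U_2)\le C\,\E\sup_{w\in\R^b,\ \|w\|\le1}\|Jw\|_{(s)} .
\]
Here $\|z\|_{(s)}=\max_{|S|\le s}\|\one_Sz\|$, and $J$ has the independent columns $B^{-1/2}H\gamma_i$. Each entry of $J$ is complex Gaussian with variance $1/n$.

\emph{The Gaussian supremum.} At the cost of a factor $2$, restrict $w$ to the $1/2$-net of vectors with entries in $n^{-1}\mathbb Z$. Put $t^2=n^{-1}\log(en/s)$ and $F(z)=(\sum_j(|z_j|-t)_+^2)^{1/2}$. The function $F$ is convex and $1$-Lipschitz, and $\|z\|_{(s)}\le t\sqrt s+F(z)$. Let $\xi$ have independent complex Gaussian entries of variance $1/n$, and define
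\[
\Theta(w)^2=\E_\xi F\big(Jw+\sqrt{1-\|w\|^2}\,\xi\big)^2 .
\]
Then $F(Jw)\le\Theta(w)$ and $\Theta(0)^2\le e^{-nt^2}\le s/n$.

Let $w^{(l)}$ retain the $2^l-1$ largest entries of $w$, and condition on the columns of $J$ used by $w^{(l-1)}$. Since $F^2$ is a sum over coordinates, its mean depends only on their marginal laws. The conditional mean of $\Theta(w^{(l)})^2$ is therefore exactly $\Theta(w^{(l-1)})^2$. The new entries of $w^{(l)}$ have modulus at most $2^{-(l-1)/2}$, so $\Theta(w^{(l)})$ is a Lipschitz function of the new $\gamma_i$ with constant $(2^{l-1}B)^{-1/2}$. There are at most $(3n^2)^{2^l}$ pairs $(w^{(l-1)},w^{(l)})$. Gaussian concentration gives
\[
\E\max_w\big(\Theta(w^{(l)})-\Theta(w^{(l-1)})\big)\le C\sqrt{(\log n)/B}.
\]
Summing over the $O(\log n)$ values of $l$ proves~\eqref{eq:U2}.
\qed

\subsection{Proof of Lemma~\ref{lem:low}}

Let $g=P_1U_1P_2U_2P_3$, where the $P_i$ are independent uniform permutation matrices with independent uniform phases. The mean of $\pi_\lambda(P_i)$ is the projection onto the vectors fixed by all such matrices. It suffices to bound $\langle\pi_\lambda(U)F,F'\rangle$ for fixed unit vectors $F,F'$ of this kind, where $U\in\{U_1,U_2\}$ has the smaller $\kappa_p$.

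View $F$ as a traceless tensor with entries $F(x;y)$, where $x,y\in[n]^p$. By invariance under phases, an entry vanishes unless $x$ and $y$ have the same vector $\alpha\in\mathbb N^n$ of letter counts. Let $F_\alpha$ be the part with counts $\alpha$. Let $m_j$ be the largest $\|F_\alpha\|$ over $\alpha$ with support of size $j$, and put $m_0=0$. Invariance under permutations gives $\binom njm_j^2\le1$.

Suppose that $\alpha$ has support of size $j>p/2$. Then $\alpha_i=1$ for some $i$, and we put $\beta=\alpha-e_i$. For a letter $t$ and positions $a,a'$, let $F_t^{aa'}\in\cT_{p-1}$ be obtained from $F_{\beta+e_t}$ by setting $x_a=y_{a'}=t$. Tracelessness and counting give
\[
\sum_tF_t^{aa'}=0,\qquad\sum_{a,a'}\|F_t^{aa'}\|^2=(\beta_t+1)^2\|F_{\beta+e_t}\|^2 .
\]
The tensors $F_t^{aa'}$ coincide for the $n-j+1$ letters $t$ outside the support of $\beta$. By the triangle inequality,
\[
(n-j+1)\|F_\alpha\|\le\sum_{t:\,\beta_t>0}(\beta_t+1)\|F_{\beta+e_t}\|\le2p\,m_{j-1}.
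\]
Hence $m_j\le(4p/n)m_{j-1}$, and $\binom njm_j\le8\binom n{j-1}m_{j-1}$. There are $\binom nj\binom{p-1}{j-1}$ vectors $\alpha$ with support of size $j$. Consequently,
\[
\sum_\alpha\|F_\alpha\|\le16^p\binom n{\lfloor p/2\rfloor}^{1/2}.
\]
Each $F_\alpha$ involves at most $p$ coordinates, so
\[
|\langle\pi_\lambda(U)F,F'\rangle|\le\kappa_p(U)^{2p}\,256^p\binom n{\lfloor p/2\rfloor}\le C^p(p/n)^{3p/4}(n/p)^{p/2}.
\]
This is at most $(p/n)^{p/8}$ when $p\le\delta n$ and $\delta$ is small.
\qed

\subsection{Proof of Lemma~\ref{lem:batch}}

Constants in this proof may depend on $\Gamma$. Let $\alpha,\beta$ be the partitions of $p$ formed by the positive and the negative entries of $\lambda$. Let $\cA\subseteq\cT_p$ be the isotypic subspace of type $(\alpha,\beta)$ for the group $S_p\times S_p$ that permutes positions. By Schur--Weyl duality, it is a sum of copies of $V_\alpha\otimes\overline{V_\beta}$. It contains $V_\lambda$, and its constituents have width at most $n/4$. Let $\cA'\subseteq\cA$ be the sum of the constituents of degree at least $p/2$.

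Write $\pi$ for the action on $\cT_p$. Let $\cN_x$ count the positions, among all $2p$, that carry the letter $x$. For an integer $1\le s\le n$, the diagonal operator
\[
\Xi=\frac1{2p}\max_{|S|=s}\sum_{x\in S}\cN_x
\]
measures concentration on $s$ coordinates. For $x\ne z$, let $u$ be uniform among the gates on $\{x,z\}$ with $\|u-I\|\le\theta$. Put $\cE_{xz}(f)=\E\|\pi(u)f-f\|^2$, and let $\cE(f)$ be the average over all pairs.

\emph{Step 1: One gate.} We show that there are $C_1\ge1$ and $\theta_0>0$, depending only on $\Gamma$, such that for $\theta\le\theta_0$ and $f\in\cA'$,
\begin{equation}\label{eq:gate}
\|f\|^2\le C_1\Big(\frac n{\theta^4p}+\frac ns\Big)\cE(f)+C_1\langle f,\Xi f\rangle .
\end{equation}

Let $X_{xy}$, for $x,y\in[n]$, be the standard orthonormal basis of the Hermitian matrices, with $X_{xy}$ supported on $\{x,y\}$. Let $\omega_{xy}=d\pi(X_{xy})$. The Casimir operator $\sum\omega_{xy}^2$ acts on $V_\nu$ as $\sum_i\nu_i(\nu_i+n+1-2i)\ge\frac n2\sum_i|\nu_i|$. Hence
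\begin{equation}\label{eq:cas}
\sum_{x,y}\|\omega_{xy}f\|^2\ge\tfrac12np\,\|f\|^2\qquad(f\in\cA').
\end{equation}
For a single coordinate, we have the upper bound
\begin{equation}\label{eq:row}
\sum_y\big(\|\omega_{xy}v\|^2+\|\omega_{yx}v\|^2\big)\le C\langle v,(n\cN_x+p)v\rangle\qquad(v\in\cA).
\end{equation}
By the triangle inequality, it is enough to check this for the unbarred and barred positions separately. Let $E_{xy}$ be the action of $e_xe_y^*$ on the unbarred positions, and let $P_a$ project position $a$ onto $e_x$. Then
\[
\sum_yE_{xy}E_{yx}=\sum_aP_a(n+J_a),
\]
where $J_a$ is the sum of the transpositions that move $a$. This operator commutes with $S_p$, so we may evaluate it on a density matrix $\varrho$ on $\cA$ that commutes with $S_p$. The eigenvalues of $J_a$ are contents of boxes of $\alpha$~\cite{OV}, so $J_a\varrho\preceq\Gamma n\varrho$. The value is therefore at most $(1+\Gamma)n\tr(\varrho\cN_x)$. The commutation relations give $\sum_yE_{yx}E_{xy}\preceq\sum_yE_{xy}E_{yx}+p$. The barred positions are treated identically, and~\eqref{eq:row} follows.

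Next, for $z\notin\{x,y\}$ and every vector $v$,
\begin{equation}\label{eq:path}
\langle v,\min(1,\theta^4\omega_{xy}^2)v\rangle\le C\big(\cE_{xz}(v)+\cE_{yz}(v)\big).
\end{equation}
Indeed, for $x\ne y$, the Lie algebras of the gates on $\{x,z\}$ and $\{y,z\}$ span $\mathfrak u(3)$ together with their first brackets. A group commutator with parameters $\sqrt{|t|}$ gives a $C^1$ curve tangent to such a bracket. By the inverse function theorem, as in the ball-box theorem~\cite{Mont}, each $e^{itX_{xy}}$ with $|t|\le c\theta^2$ is a product of boundedly many gates on these two pairs, all within $\theta/2$ of $I$. For $x=y$ this is immediate. Each such gate $u_0$ on $\{x,z\}$ satisfies $\|\pi(u_0)v-v\|^2\le C\cE_{xz}(v)$. To see this, write $u_0=(u_0u)u^{-1}$ and average over $\|u-I\|\le\theta/2$. The triangle inequality and an average over $t$ now give~\eqref{eq:path}.

For real $\omega$, we have $\omega^2\le(\theta^{-4}+\omega^2)\min(1,\theta^4\omega^2)$. Apply~\eqref{eq:path} to both $f$ and $\omega_{xy}f$, average over $z$, and sum over $x,y$. With~\eqref{eq:cas}, this gives
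\begin{equation}\label{eq:sum}
np\,\|f\|^2\le C\theta^{-4}n^2\cE(f)+\frac Cn\sum_{x\ne z}\sum_{y\ne z}\big(\cE_{xz}(\omega_{xy}f)+\cE_{xz}(\omega_{yx}f)\big).
\end{equation}
The gate in the last sum does not depend on $y$, which allows us to use~\eqref{eq:row}. For a gate $u$ on $\{x,z\}$, put $v=\pi(u)f-f$. Then
\[
(\pi(u)-I)\omega_{xy}f=\omega_{xy}v+d\pi(uX_{xy}u^*-X_{xy})\pi(u)f .
\]
The matrix $uX_{xy}u^*-X_{xy}$ is a combination, with coefficients $O(\theta)$, of boundedly many basis elements in the rows and columns $x,z$. Each of these is used for boundedly many $y$. Also, $\cN_x+\cN_z$ commutes with $\pi(u)$. So the sum over $y$ in~\eqref{eq:sum} is at most
\[
C\,\E\langle v,(n\cN_x+n\cN_z+p)v\rangle+C\theta^2\langle f,(n\cN_x+n\cN_z+p)f\rangle .
\]
Truncating $\cN_x+\cN_z$ at $4p/s$, we bound the first term by
\[
C\frac{np}s\cE_{xz}(f)+Cn\big\langle f,\big((\cN_x-2p/s)_++(\cN_z-2p/s)_+\big)f\big\rangle .
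\]
Now $\sum_x\cN_x=2p$ and $\sum_x(\cN_x-2p/s)_+\preceq2p\,\Xi$. Substituting into~\eqref{eq:sum} and dividing by $np$ gives~\eqref{eq:gate} with an extra term $C\theta^2\|f\|^2$. This term is absorbed when $\theta_0$ is small.

\emph{Step 2: Selecting a basis.} Put $\varepsilon=1/(6C_1)$, $L=\lceil8/\varepsilon\rceil$ and $s=\lfloor\sigma n\rfloor$, with $\sigma$ small. Take $W_1,\dots,W_L$ from Lemma~\ref{lem:spread}(b), and put $\Xi_l=\pi(W_l)^*\Xi\,\pi(W_l)$. We construct positive operators $\chi_0,\dots,\chi_L$ with sum $I$ such that, for $l\ge1$,
\begin{equation}\label{eq:loc}
\chi_lV_\lambda\subseteq\cA',\qquad\|\chi_0\|\le e^{-cp},\qquad
\big\|\one[\Xi_l\ge3\varepsilon]\,\pi(u)\chi_l\big\|\le e^{-cp}\ \text{ if }\|u-I\|\le\varepsilon/6 .
\end{equation}

They are defined by a measurement. Choose a uniform set of $q=\lfloor p/2\rfloor$ positions, and give each an independent uniform label $l\in[L]$. Measure it with the projections $W_l^*e_xe_x^*W_l$, conjugated if the position is barred. Say that $l$ \emph{passes} if no set of $s$ letters contains more than $\varepsilon q/L$ of the outcomes labeled $l$. Let $\chi_l$ be the projection onto the event that $l$ is the first label to pass, averaged over the positions and labels. Let $\chi_0$ correspond to the event that none passes.

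Each $\chi_l$ commutes with $S_p\times S_p$, so it preserves $\cA$. It is an average of operators on $q$ positions, and these operators form a $U(n)$-module isomorphic to $\cT_q$. Thus $\chi_lV_\lambda$ contains only constituents of $\cT_q\otimes V_\lambda$. Their degree is at least $p-q$, which proves the first claim.

If no label passes, then for some sets $S_1,\dots,S_L$ of size $s$, more than $\varepsilon q$ outcomes lie in the set of their own label. For fixed sets, the exponential moment of this count has one factor per measured position, namely
\[
I+\frac{e-1}L\sum_lW_l^*\one_{S_l}W_l\preceq(1+4/L)I .
\]
Hence $\|\chi_0\|\le\binom ns^Le^{-\varepsilon q/2}$. Since $p\ge\delta n$, a small $\sigma$ gives the second claim.

The operator of the event that $l$ passes dominates $\chi_l$ and is diagonal in the basis given by $W_l$. Where $\Xi_l\ge2\varepsilon$, it is at most $e^{-\varepsilon q/(4L)}$, by the Chernoff bound for sampling without replacement~\cite{Hoeffding}. So $\|\one[\Xi_l\ge2\varepsilon]\chi_l\|\le e^{-cp}$. For $Q=W_l^*\one_SW_l$, let $\cN_Q$ count the positions in the range of $Q$. Then
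\[
\big\|\one[\cN_Q\ge6\varepsilon p]\,\pi(u)\,\one[\cN_Q<4\varepsilon p]\big\|\le e^{-2\varepsilon p}\|e^Que^{-Q}\|^{2p}\le e^{-2\varepsilon p}(1+e\varepsilon/6)^{2p}\le e^{-\varepsilon p}.
\]
A union bound over $S$ proves the third claim.

\emph{Step 3: Many gates.} Put $\theta=\min\{\theta_0,\varepsilon/(6L\tau)\}$, and let $\gamma>0$ be a small constant. A \emph{layer} consists of $\lfloor\gamma n\rfloor$ gates on disjoint pairs, each pair being uniform among the coordinates not yet used in that layer. Each gate is the identity with probability $1/2$, and is otherwise uniform within $\theta$ of the identity. Let $R_l$ be a product of $\tau$ independent layers, and put
\[
g=(W_L^*R_LW_L)\cdots(W_1^*R_1W_1).
\]
This does not depend on $\lambda$ and has size $Cn(\tau+\Lambda)$. Regard it as a product of conjugated gates. Every partial product is within $L\tau\theta\le\varepsilon/6$ of the identity.

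Fix a unit vector $f\in V_\lambda$ and $l\ge1$. Let $f_t$ be the image of $\chi_lf$ after the first $t$ gates of $R_l$, averaged over the gate values but conditioned on the pairs. By~\eqref{eq:loc}, $f_t\in\cA'$ and $\langle f_t,\Xi_lf_t\rangle\le3\varepsilon\|f_t\|^2+e^{-cp}$. The hypothesis $p\ge\delta n\tau^4$ makes $n/(\theta^4p)$ bounded. So~\eqref{eq:gate} gives
\[
\cE(\pi(W_l)f_t)\ge c_2\|f_t\|^2-Ce^{-cp},
\]
where $c_2\in(0,1]$ does not depend on $\gamma$. At most a fraction $4\gamma$ of the pairs is unavailable for the next gate, and $\cE_{xz}(v)\le4\|v\|^2$. With $\gamma=c_2/32$, the average over the available pairs is still at least $\frac12c_2\|f_t\|^2-Ce^{-cp}$.

The mean $A_{xz}$ of a gate on $\{x,z\}$ is a positive contraction. Hence $\|A_{xz}v\|^2\le\langle v,A_{xz}v\rangle=\|v\|^2-\cE_{xz}(v)/4$, and
\[
\E\|f_{t+1}\|^2\le(1-c_2/8)\,\E\|f_t\|^2+Ce^{-cp}.
\]
Iterate over the $\tau\lfloor\gamma n\rfloor$ gates of $R_l$. The later factors of $g$ do not increase the norm. Summing over $l$, adding $\|\chi_0f\|$, and using $p\ge\delta n\tau$, we obtain $\|\widehat g(\lambda)f\|\le e^{-cn\tau}$ for large $n$.
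\qed

\subsection{Proof of Lemma~\ref{lem:frame}}

By Theorem~\ref{th:short}, there is a random unitary $g$ of size $CT(k)$ that is mixing on $\cS(k,2)$. We first show that, for large $C_0$ and every $k$-frame $X$,
\begin{equation}\label{eq:bal}
\Pr\big[\operatorname{dist}(gX)>\sqrt k/200\big]\le e^{-c_0nk}.
\end{equation}

Let $Y=gX$, and let $s_{ij}$ be the eigenvalues of $bY_i^*Y_i$, where the $Y_i$ are now the blocks of $Y$. They add up to $bk$. Polar decomposition gives
\[
b\operatorname{dist}(Y)^2=\sum_{i,j}(\sqrt{s_{ij}}-1)^2=2\sum_{i,j}(1-\sqrt{s_{ij}}).
\]
For a small absolute $\varepsilon>0$, define
\[
F(g)=\prod_i\big|\det\big(I+\sqrt{-1}\,\varepsilon(bY_i^*Y_i-I)\big)\big|^{2B}=\prod_{i,j}\big(1+\varepsilon^2(s_{ij}-1)^2\big)^B .
\]
For $s\ge0$, we have $\frac12\varepsilon^2(1-\sqrt s)_+^2\le\log(1+\varepsilon^2(s-1)^2)\le9\varepsilon(\sqrt s-1)^2$. Together with Cauchy--Schwarz, this yields
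\begin{equation}\label{eq:F}
\frac{\varepsilon^2n}{8k}\operatorname{dist}(Y)^4\le\log F(g)\le9\varepsilon n\operatorname{dist}(Y)^2 .
\end{equation}

The function $F$ is a product of $2n$ determinants. By the Cauchy--Binet formula, each is a combination of products of a minor of $g$ and a conjugate minor. All weights in $F$ therefore have entries in $[-2n,2n]$. Since $F$ depends only on $gX$, its signatures lie in $\cS(k,2)$.

Under Haar measure, the entries of $bY_i^*Y_i-I$ are centered with variance at most $C/B$. So $\E\operatorname{dist}(Y)^2\le Ck^2/B$. The distance is $1$-Lipschitz in $g$ for the Frobenius norm, and hence exceeds its mean by $t$ with probability at most $e^{-cnt^2}$~\cite[Theorem 5.17]{Meckes}. For small $\varepsilon$, the upper bound in~\eqref{eq:F} gives $\int F\le Ce^{Cnk/C_0}$. Now~\eqref{eq:inv}, Markov's inequality and the lower bound in~\eqref{eq:F} prove~\eqref{eq:bal}.

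Next we cover $\mathcal B$. For $R\in\mathcal B$, fewer than $\zeta^2n$ singular values of $R-I$ exceed $\zeta$. So $R-I$ is within $\zeta$, in operator norm, of a block-diagonal matrix of norm at most $2$ and rank at most $\zeta^2n$. There are at most $(2e/\zeta^2)^{\zeta^2n}$ choices for the ranks of the blocks. The blocks of rank $a$ have a $\zeta$-net of size $(C/\zeta)^{4Ba}$. Thus $\mathcal B$ contains a $4\zeta$-net of size $\exp(C\zeta^2\log(1/\zeta)nB)$, which is at most $e^{c_0nk/2}$ for small $\zeta$.

The $k$-frames have a $1/400$-net in operator norm of size $e^{C_2nk}$. Choose $L>2C_2/c_0$, and then decrease $\zeta$ so that $4\zeta L\le1/400$. Let $W_1,\dots,W_L$ be independent copies of $g$. For fixed net points $X,R_1,\dots,R_L$, successive conditioning in~\eqref{eq:bal} shows that all $L$ frames of the lemma have distance above $\sqrt k/200$ with probability at most $e^{-c_0Lnk}$. There are at most $e^{C_2nk+c_0Lnk/2}$ choices of net points, so some realization works for all of them. Passing from net points to arbitrary $X,R_1,\dots,R_L$ changes each frame by at most $\sqrt k/200$ in Frobenius norm.
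\qed

\end{document}
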